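\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\score}{\operatorname{sc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\title{Sparse recovery for spherical harmonic expansions,\\ support by support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every subset $S$ of the first $N$ spherical harmonics, we determine up to logarithmic factors how many random samples are needed to recover functions nearly as well as their projection onto the span of $S$. The number is explicit. It suffices for an efficient method that does not know $S$, and it is necessary even for methods that know $S$. In particular, an $s$-sparse expansion is recovered with high probability from $O(s\log^3 N)$ samples whenever terms of equal order have separated degrees, and from $O(s\log^2N)$ samples for most supports. The factors $N^{1/4}$ and $N^{1/6}$ of earlier results disappear in both cases.
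\end{abstract}

\section{Introduction}

In a uniformly bounded orthonormal system, compressed sensing recovers an $s$-sparse expansion from a number of random samples that is proportional to $s$, up to logarithms. Spherical harmonics are not uniformly bounded, and the known guarantees on the sphere contain a power of the number $N$ of basis functions. Rauhut and Ward \cite{RW} proved that $m\sim sN^{1/4}\log^4N$ samples from the measure $d\phi\,d\theta$ suffice, and they expected that this could be improved. Burq, Dyatlov, Ward and Zworski \cite{BDWZ} obtained $m\sim sN^{1/6}\log^4N$ by sampling more densely near the equator, and asked whether the factor $N^{1/6}$ can be eliminated. The general results in \cite{BDJR,CP} reduce only the logarithms, even if just one fixed function is to be recovered. The support-dependent conditions of \cite{ABB,BBW} do not remove the power either. They involve the suprema of the harmonics in the support, and the square of a single typical harmonic has a peak of order $N^{1/6}$ at its turning latitudes.

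We show that for the recovery of a fixed function these peaks matter only when the support contains long, dense clusters of degrees with the same order. To each support $S$ we attach an explicit number $\Gamma_\delta(S)$, and we prove that order $\Gamma_\delta(S)\log^2N$ samples are sufficient and order $\Gamma_\delta(S)/\log^2N$ samples are necessary. For separated supports and for most supports this gives a sample size that is linear in $s$ up to logarithms.

The idea is to test the data against a harmonic minus the average of its neighbors in degree. The peaks cancel in this difference. The resulting bias is an average of neighboring coefficients, which is small in total as long as the support is not dense at the scale of the average.

\section{Background and notation}

We write $\xi=(\phi,\theta)\in[0,\pi]\times[0,2\pi)$ for a point of the sphere, $x=\cos\phi$, and $d\Omega=\sin\phi\,d\phi\,d\theta$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The spherical harmonics
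\[
Y_j(\xi)=Y_\ell^k(\xi)=(2\pi)^{-1/2}e^{ik\theta}(1-x^2)^{|k|/2}p^{|k|}_{\ell-|k|}(x),\qquad j=(\ell,k),\quad |k|\le \ell,
\]
are an orthonormal basis of this space. Here $p_n^{|k|}$ is the orthonormal polynomial of degree $n$ for the weight $(1-x^2)^{|k|}$, with positive leading coefficient. Fix $D\ge2$ and let $\Lambda=\{(\ell,k):|k|\le\ell<D\}$, a set of $N=D^2$ indices. For $z\in\C^\Lambda$ put $g_z=\sum_jz_jY_j$. The orthogonal projection onto the span of $\{Y_j:j\in S\}$ is $P_S$. Constants, including those in $\lesssim$ and $\asymp$, are universal unless we say otherwise.

We sample from one of two probability measures $d\mu=\varrho(x)\,d\phi\,d\theta$, where
\[
\varrho(x)\ \text{ is proportional to }\ 1+\frac{\lambda}{|x|+N^{-1/4}} .
\]
The choice $\lambda=0$ gives the measure $\mu_0$ of \cite{RW}. The choice $\lambda=1/\log N$ gives a measure $\mu_1$ that favors the equator. In both cases the normalizing constant is of order one. The weight $\omega(x)=\sqrt{1-x^2}/\varrho(x)$ satisfies $\omega\,d\mu=d\Omega$ and $\omega(x)\lesssim\sqrt{1-x^2}$.

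To an index $j=(\ell,k)$ we attach the numbers
\[
\nu_j=\ell+\tfrac12,\qquad a_j=\sqrt{1-k^2/\nu_j^2},\qquad b_j=\frac{|k|+1}{\nu_j},\qquad
\alpha_j=\Big(\frac{a_jb_j^2}{\nu_j}\Big)^{1/3},\qquad R_j=\frac{a_j}{\alpha_j},
\]
and the functions
\[
t_j(x)=|x^2-a_j^2|^{1/2},\qquad d_j(x)=\alpha_j+t_j(x).
\]
The turning latitudes of $Y_j$ are $x=\pm a_j$, and $R_j$ counts roughly how many neighboring degrees share its peak.

A \emph{chain} is the infinite sequence of all indices with a given order $k$ and a given parity of $\ell$. The \emph{position} of $j$ in its chain is $p_j=\lfloor(\ell-|k|)/2\rfloor$. A \emph{dyadic interval} of length $r\in\{1,2,4,\dots\}$ consists of the positions $qr,\dots,(q+1)r-1$ of a chain, for an integer $q\ge0$. It is a \emph{block} if $r=1$, or if $r\le R_j$ for all its elements $j$. Dyadic subintervals of blocks are blocks. For a block $I\ni j$ put
\[
H_{j,I}(x)=\frac{\omega(x)}{a_j/|I|+t_j(x)} .
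\]

Let $S\subset\Lambda$ be nonempty and $0<\delta<1$. For $j\in S$, let $I_j$ be the longest block that contains $j$ and satisfies $|S\cap I_j|>\delta|I_j|$. We call $r_j=|I_j|$ the \emph{cluster length} of $j$, and define
\begin{equation}\label{eq:Gamma}
\Gamma_\delta(S)=\max_{|x|\le1}\sum_{j\in S}H_{j,I_j}(x)=\max_{|x|\le1}\sum_{j\in S}\frac{\omega(x)}{a_j/r_j+|x^2-a_j^2|^{1/2}} .
\end{equation}

\section{Main results}

Let $\mu\in\{\mu_0,\mu_1\}$ and $g\in L^2(\Omega)$. We observe the points $\xi_i$ and the values
\begin{equation}\label{eq:data}
y_i=g(\xi_i)+\eta_i,\qquad i=1,\dots,m,
\end{equation}
where the pairs $(\xi_i,\eta_i)$ are independent, $\xi_i$ has distribution $\mu$, and $\E|\eta_i|^2\le\varepsilon^2$. The noise $\eta_i$ need not be centered and may depend on $\xi_i$. Any fixed noise vector with $\|\eta\|_\infty\le\varepsilon$ is allowed.

\begin{theorem}\label{thm:main}
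There are universal constants $C$ and $\delta_0\in(0,1)$ such that, for all $m$, $N$ and $0<\delta\le\delta_0$, there is a decoder with the following property. Let $g\in L^2(\Omega)$, and let $S\subset\Lambda$ be a nonempty set with
\begin{equation}\label{eq:m}
m\ge C\delta^{-1}\,\Gamma_\delta(S)\log^2N .
\end{equation}
Then, with probability at least $1-N^{-3}$, the output $\widehat g$ computed from \eqref{eq:data} satisfies
\begin{equation}\label{eq:error}
\|g-\widehat g\|\le(1+C\sqrt\delta)\,\|g-P_Sg\|+C\varepsilon .
\end{equation}
In particular, $\widehat g=g$ if $g=P_Sg$ and $\varepsilon=0$. The decoder does not use $S$, $|S|$ or $\varepsilon$. It solves polynomially many linear, second-order cone and least squares problems, each of size polynomial in $m$ and $N$.
\end{theorem}

The quantity $\Gamma_\delta(S)$ cannot be lowered by more than logarithms for any support.

\begin{theorem}\label{thm:lower}
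Let $0<\delta<1$ and $1\le A<(1-\delta)^{-1/2}$. There is $c_0=c_0(\delta,A)>0$ such that the following holds for every nonempty $S\subset\Lambda$. If
\[
m\le c_0\,\Gamma_\delta(S)/\log^2N,
\]
then for every decoder, which may be randomized and may know $S$, there is $g\in L^2(\Omega)$ such that, with noiseless samples, $\|g-\widehat g\|>A\|g-P_Sg\|$ with probability at least $1/3$.
\end{theorem}

To compare the two theorems, let $\delta\le\delta_0$ and suppose that some method knowing $S$ attains the factor $1+\delta/2$ from $m$ samples, for each $g$ with probability above $2/3$. Then the decoder of Theorem~\ref{thm:main} attains the factor $1+C\sqrt\delta$ from $C(\delta)\,m\log^4N$ samples without knowing $S$.

\begin{cor}\label{cor}
Take $\delta=\delta_0$ and $K_0=\lceil4/\delta_0\rceil$, and let $|S|=s$. The conclusion of Theorem~\ref{thm:main} holds in each of the following cases.
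\begin{enumerate}[(a)]\itemsep0pt
\item The measure is $\mu_1$, the integer $r\ge1$ is such that for each order $k$ at most $r$ of any $K_0r$ consecutive degrees $\ell$ have $(\ell,k)\in S$, and
\[
m\ge C\,r\,s\log^3N .
\]
\item The measure is $\mu_0$ or $\mu_1$, the set $S$ lies outside an exceptional family containing at most a fraction $\beta\in(0,1)$ of all $s$-element subsets of $\Lambda$, and
\[
m\ge C\beta^{-1}s\log^2N .
\]
\item The measure is $\mu_1$, the set $S$ is arbitrary, and $m\ge Cs\min\{s,N^{1/6}\}\log^3N$.
\end{enumerate}
\end{cor}

The case $r=1$ of (a) covers every support in which degrees of equal order differ by at least $K_0$. No case restricts the signs or sizes of the coefficients.

The bound \eqref{eq:error} implies an error bound of the form used in \cite{RW,BDWZ}. Indeed, if $g=g_c$ and $S$ indexes the $2s$ largest coefficients, then $\|g-P_Sg\|\le\sigma_s(c)_1/\sqrt s$, where $\sigma_s(c)_1$ is the best $s$-term approximation error in $\ell_1$. The guarantees differ in another respect, however. Those of \cite{RW,BDWZ} concern $\ell_1$-minimization and hold for all functions and all bounded noise vectors at once. Theorem~\ref{thm:main} uses a different decoder and holds for each function with high probability. We do not claim a uniform version.

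\section{Examples of supports}

We first collect the elementary relations between the scales of Section~2.

\begin{lemma}\label{lem:scales}
\begin{enumerate}[(a)]\itemsep0pt
\item For every index,
\[
a_j^2\nu_j\asymp p_j+1,\qquad \tfrac12\le R_j\lesssim p_j+1,\qquad \nu_j^{-1}\lesssim\alpha_j\le\min\{2a_j,b_j\},\qquad b_j^2/\nu_j=\alpha_j^2/R_j .
\]
\item Let $j,j'$ belong to one chain. If $p_j\le p_{j'}\lesssim p_j+1$, then each of $\nu,a,b,\alpha,R$ has comparable values at $j$ and $j'$. If $0\le p_{j'}-p_j\lesssim R_j$, the same is true, and also $|a_j^2-a_{j'}^2|\lesssim\alpha_j^2$ and $d_{j'}(x)\asymp d_j(x)$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $j$ and assume $k\ge0$. We have $a^2\nu=(\nu-k)(1+k/\nu)$, which is at least $1/2$ and comparable to $p+1$. Since $R^3=a^2\nu/b^2$ and $1/2\le1/b\le\ell-k+1$, the bounds on $R$ follow, and so does $\alpha\le2a$. From $a\le1$ and $1/\nu\le b$ we get $\alpha\le b$. Next, $(\nu\alpha)^3=a(k+1)^2\gtrsim1$: use $a\ge\sqrt3/2$ if $k\le\nu/2$, and $a\ge(2\nu)^{-1/2}$ otherwise. The identity in (a) follows from the definitions.

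In (b), $\nu'=\nu+2(p'-p)\asymp\nu$ and $p'+1\asymp p+1$, which gives the first assertion. The second hypothesis implies the first, and it yields
\[
0\le a'^2-a^2\le4(p'-p)b^2/\nu=4(p'-p)\alpha^2/R\lesssim\alpha^2 .
\]
Hence $|t_j-t_{j'}|\le|a^2-a'^2|^{1/2}\lesssim\alpha$, and $d_{j'}\asymp d_j$.
\end{proof}

All conclusions of (b) apply to adjacent indices of a chain, and to any two elements of a block. For a block $I\ni j$ we have $|I|\le2R_j$, that is,
\begin{equation}\label{eq:blockscale}
\alpha_j\le2a_j/|I| .
\end{equation}

\begin{proposition}\label{prop:Gamma}
Let $|S|=s\ge1$ and $0<\delta<1$.
\begin{enumerate}[(i)]\itemsep0pt
\item For both measures, $s\lesssim\Gamma_\delta(S)\lesssim\min\big\{\sum_{j\in S}r_j/a_j,\ sN^{1/4}\big\}$.
\item For $\mu_1$, $\ \Gamma_\delta(S)\lesssim\min\big\{\log N\sum_{j\in S}r_j,\ sN^{1/6}\log^{1/3}N\big\}$.
\item For both measures, $\sum_{j\in\Lambda}\max_{I}H_{j,I}(x)\lesssim N$ for all $x$.
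\item For both measures, a uniformly random $s$-element set satisfies $\E\,\Gamma_\delta(S)\lesssim s/\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) At $x=1/2$ every term in \eqref{eq:Gamma} is $\gtrsim1$. The first upper bound follows from $\omega\lesssim1$. For the second, put $u=\sqrt{1-x^2}$. Then $u\le\min\{1,b_j+d_j\}$, so $u^3\le(b_j+d_j)^2$. By \eqref{eq:blockscale} we have $H_{j,I}\le2\omega/d_j$, and therefore
\begin{equation}\label{eq:Hmax}
H_{j,I}^3\lesssim(1+b_j/d_j)^2/d_j\lesssim b_j^2/\alpha_j^3=\nu_j/a_j\lesssim\nu_j^{3/2}.
\end{equation}

(ii) For $j\in\Lambda$ we have $a_j\gtrsim N^{-1/4}$, so $|x|+N^{-1/4}\lesssim a_j+t_j$. Thus $\omega\lesssim u\min\{1,(a_j+t_j)\log N\}$. This gives $H_{j,I}\lesssim|I|\log N$, and also
\[
H_{j,I}^3\lesssim(1+b_j/d_j)^2(1+a_j/d_j)\log N\lesssim a_jb_j^2\alpha_j^{-3}\log N=\nu_j\log N .
\]

(iii) Fix $\ell$ and write $\nu=\ell+1/2$. We have $H_{j,I}\lesssim u/t_j\le\big|u-|k|/\nu\big|^{-1/2}$. The orders with $\big|\nu u-|k|\big|\ge1$ therefore contribute $O(\nu)$ in total. There are at most four others, and each contributes $O(\nu^{1/2})$ by \eqref{eq:Hmax}. Now sum over $\ell<D$.

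(iv) If $s>\delta N/11$, use (iii). Otherwise condition on $j\in S$. If $r_j=r\ge2/\delta$, then the block of length $r$ around $j$ contains at least $q=\lceil\delta r/2\rceil$ other elements of $S$. This has probability at most
\[
\binom rq\Big(\frac sN\Big)^q\le\Big(\frac{2es}{\delta N}\Big)^q\le2^{-\delta r/2}.
\]
Summing over powers of two gives $\E[r_j\mid j\in S]\lesssim1/\delta$. Since $\sum_{j\in\Lambda}1/a_j\le\sum_{j\in\Lambda}(\nu_j/(\nu_j-|k|))^{1/2}\lesssim N$, the claim follows from (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In case (a), a block $I$ spans fewer than $2|I|$ degrees, so $|S\cap I|\le r+2|I|/K_0\le r+\delta_0|I|/2$. Hence $r_j\le2r/\delta_0$, and (ii) applies. Case (b) follows from (iv) and Markov's inequality. Case (c) follows from (ii) and $r_j\le s/\delta_0$.
\end{proof}

Two examples show how Theorem~\ref{thm:lower} applies. If $S$ consists of indices $(\ell,\ell)$ with $\ell\ge D/2$, evaluation at $x=0$ gives $\Gamma_\delta(S)\gtrsim sN^{1/4}$ for $\mu_0$. This is why (a) uses $\mu_1$. If $S$ is a block on which $1/4\le a_j\le3/4$, evaluation at one of the points $a_j$ gives $\Gamma_\delta(S)\gtrsim s^2$ for both measures. Such blocks exist with lengths up to order $N^{1/6}$, so some restriction on clusters is needed for a nearly linear bound. Both estimates hold for all $\delta<1$, so they rule out every fixed factor $A$.

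\section{Sparse recovery via corrected test functions}\label{sec:decoder}

This section reduces Theorem~\ref{thm:main} to the construction of suitable test functions. Let $L\asymp\log N$ be an odd integer exceeding a sufficiently large multiple of $\log N$. We divide the samples into $L+3$ \emph{batches}, numbered $0,\dots,L+2$. Each batch consists of $L$ \emph{groups} of $n=\lfloor m/(L(L+3))\rfloor\ge1$ samples.

Suppose we have $O(N\log N)$ bounded functions $B_{j,I}$, where $j\in\Lambda$ and $I$ is a label, and a polytope $W$ of nonnegative weights $w=(w_{j,I})$. Assume that every $w\in W$ satisfies
\begin{align}
w_j:=\sum_Iw_{j,I}&\le1 &&\text{for all }j\in\Lambda,\label{A1}\\
\sum_{j,I}w_{j,I}|\langle h,B_{j,I}-Y_j\rangle|^2&\le4\delta\|h\|^2 &&\text{for all }h\in L^2(\Omega),\label{A2}\\
\omega\sum_{j,I}w_{j,I}|B_{j,I}|^2&\lesssim\min\{\delta n,N\} &&\text{everywhere on the sphere.}\label{A3}
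\end{align}
We call $S$ \emph{admissible} if some $w^S\in W$ has $w^S_j=\one_S(j)$ for all $j$.

\begin{theorem}[Recovery from test functions]\label{thm:abstract}
If $\delta\le\delta_0$, there is a decoder, depending only on the functions $B_{j,I}$, the weight $\omega$ and the polytope $W$, such that for every $g\in L^2(\Omega)$ and every admissible $S$ the bound \eqref{eq:error} holds with probability at least $1-N^{-3}$.
\end{theorem}

The decoder repeatedly estimates a residual by medians over fresh samples, as is common for sparse Fourier transforms; see \cite{NSW} and its references. Its selection step is a fractional version of the projection in model-based compressed sensing \cite{BCDH}.

Fix $g$ and an admissible $S$, and write
\[
c=(\langle g,Y_j\rangle)_{j\in\Lambda},\qquad\sigma=\|g-P_Sg\|,\qquad\err(z)=\|g-g_z\| .
\]
For an array $u=(u_{j,I})$ define the seminorm $\|u\|_W^2=\max_{w\in W}\sum w_{j,I}|u_{j,I}|^2$. We regard $z\in\C^\Lambda$ as the array $z_{j,I}=z_j$. Then $\|z_S\|_2\le\|z\|_W\le\|z\|_2$.

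\subsection*{One step}

A \emph{step} takes a vector $z\in\C^\Lambda$ and one batch, and proceeds as follows.
\begin{enumerate}\itemsep0pt
\item For each group $G$ compute
\[
Z^G_{j,I}=\frac1n\sum_{i\in G}\big(y_i-g_z(\xi_i)\big)\,\overline{B_{j,I}(\xi_i)}\,\omega(\xi_i).
\]
Let $u_{j,I}$ be the median over the groups, taken separately for real and imaginary parts.
\item Let $v\in\C^\Lambda$ minimize $\|u-v\|_W$, and put $\tilde c=z+v$.
\item Let $w\in W$ maximize $\sum_jw_j|\tilde c_j|^2$, and put $z_j^+=w_j\tilde c_j$.
\item Assign to $z$ the score $\score(z)=\|v\|_W+\zeta$, where $\zeta^2=\min_{w'\in W}\sum_j(1-w'_j)|z_j|^2$.
\end{enumerate}
Items 3 and 4 are linear programs. Item 2 becomes a second-order cone program when the maximum over $W$ is replaced by its linear programming dual. Here and below, ties are broken by a fixed measurable rule.

\begin{lemma}\label{lem:step}
There is a universal $C_0$ such that the following holds if $\kappa:=3C_0\sqrt\delta\le1/2$. For every $z$ independent of the batch, with probability at least $1-N^{-6}/L$,
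\begin{gather}
\err(z^+)\le\sigma+\kappa\,\err(z)+3C_0\varepsilon,\label{eq:contract}\\
\score(z)+\sigma+\varepsilon\asymp\err(z)+\sigma+\varepsilon .\label{eq:score}
\end{gather}
\end{lemma}

\begin{proof}
Condition on $z$, and put $h=g-g_z$ and $e=c-z$. For a group $G$ let $\eta_G(\xi)=n^{-1}\sum_{i\in G}\E[\eta_i\mid\xi_i=\xi]$. Since $\omega\lesssim1$, we have $\|\eta_G\|\lesssim\varepsilon$. The bias and variance of $Z^G_{j,I}$ satisfy
\begin{align*}
\E Z^G_{j,I}-e_j&=\langle h+\eta_G,B_{j,I}-Y_j\rangle+\langle\eta_G,Y_j\rangle,\\
\operatorname{Var}Z^G_{j,I}&\le\frac1{n^2}\sum_{i\in G}\E\Big[\omega(\xi_i)|h(\xi_i)+\eta_i|^2\cdot\omega(\xi_i)|B_{j,I}(\xi_i)|^2\Big].
\end{align*}
Apply \eqref{A1}, \eqref{A2} and Bessel's inequality to the bias, and \eqref{A3} to the variance. This gives
\begin{equation}\label{eq:mse}
\sum_{j,I}w_{j,I}\,\E|Z^G_{j,I}-e_j|^2\lesssim\delta\|h\|^2+\varepsilon^2\qquad\text{for all }w\in W.
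\end{equation}
Let $V_{j,I}$ be the average of $\E|Z^G_{j,I}-e_j|^2$ over the groups. By Markov's inequality, the expected number of groups with $|Z^G_{j,I}-e_j|^2>4V_{j,I}$ is at most $L/4$. By Hoeffding's inequality, this number is below $L/2$ with probability at least $1-e^{-L/8}$, and then $|u_{j,I}-e_j|^2\le8V_{j,I}$. By the choice of $L$, this holds for all $(j,I)$ with probability at least $1-N^{-6}/L$. On that event, \eqref{eq:mse} and the minimality of $v$ give
\[
\|\tilde c-c\|_W=\|v-e\|_W\le2\|u-e\|_W\le\Delta:=C_0\big(\sqrt\delta\,\err(z)+\varepsilon\big).
\]

Let $w$ be the maximizer in item 3. Comparison with $w^S$ shows that
\[
\sum_{j\in S}(1-w_j)|\tilde c_j|^2\le\sum_{j\in\Lambda\setminus S}w_j|\tilde c_j|^2 .
\]
Put $Q_1^2=\sum_{S}(1-w_j)|c_j|^2$ and $Q_2^2=\sum_{\Lambda\setminus S}w_j|c_j|^2$. The triangle inequality gives $Q_1\le Q_2+2\Delta$, and clearly $Q_2\le\sigma$. By convexity, $|z^+_j-c_j|^2\le w_j|\tilde c_j-c_j|^2+(1-w_j)|c_j|^2$. Summing over $j$ and adding $\|g-P_\Lambda g\|^2$, we obtain
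\[
\err(z^+)^2\le\Delta^2+\sigma^2+Q_1^2-Q_2^2\le\sigma^2+4\sigma\Delta+5\Delta^2\le(\sigma+3\Delta)^2 .
\]
This is \eqref{eq:contract}.

For \eqref{eq:score}, note that $\|v\|_W\le\err(z)+\Delta$ and $\zeta\le\|z_{\Lambda\setminus S}\|_2\le\err(z)+\sigma$. Conversely, let $w'$ attain the minimum defining $\zeta$. Then
\begin{align*}
\err(z)^2&\le\sigma^2+\sum_\Lambda w'_j|e_j|^2+\sum_S|e_j|^2+\sum_{\Lambda\setminus S}(1-w'_j)|e_j|^2\\
&\le\sigma^2+2\|e\|_W^2+(\sigma+\zeta)^2 .
\end{align*}
Thus $\err(z)\le2\sigma+\zeta+2\|v\|_W+2\Delta$. Since $2\Delta\le\err(z)/3+2C_0\varepsilon$, the proof is complete.
\end{proof}

\subsection*{Restarts}

Iterating \eqref{eq:contract} uses a new batch for each gain of a constant factor, so it does not give exact recovery by itself. We will reuse the batches by restarting from least squares solutions. Let
\[
\|f\|_*^2=\frac1n\sum_{i\in\text{batch }0}\omega(\xi_i)|f(\xi_i)|^2 ,
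\]
and use the same notation for vectors of sample values. For $T\subset\Lambda$, let $z^T$ minimize $\|y-g_z\|_*$ over vectors supported in $T$. A crude error bound for $z^T$ is enough. Its proof follows the golfing scheme of Gross \cite{Gross}.

\begin{lemma}\label{lem:ls}
Let $\delta\le\delta_0$, and let $\mathcal T$ be a fixed family of subsets of $S$. With probability at least $1-(|\mathcal T|+2)N^{-6}$,
\[
\err(z^T)\lesssim N^{10}\sqrt L\,\big(\|g-P_Tg\|+\varepsilon\big)\qquad\text{for all }T\in\mathcal T .
\]
\end{lemma}

\begin{proof}
For $j\in S$ put $B_j=\sum_Iw^S_{j,I}B_{j,I}$, a convex combination. The groups $G_1,\dots,G_L$ of batch $0$ define independent linear maps on $\C^S$ by
\[
(X_lz)_j=\frac1n\sum_{i\in G_l}g_z(\xi_i)\,\overline{B_j(\xi_i)}\,\omega(\xi_i).
\]
By \eqref{A3} and the Cauchy--Schwarz inequality, $\|X_lz\|_2\lesssim\sqrt N\|g_z\|_*$. By \eqref{eq:mse} with $h=g_z$ and no noise, $\E\|z-X_lz\|_2^2\le\|z\|_2^2/4$ if $\delta_0$ is small.

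Let $\Pi_l=(\mathrm{Id}-X_L)\cdots(\mathrm{Id}-X_{l+1})$ and $\Pi_L=\mathrm{Id}$. By independence, the squared Frobenius norm of $\Pi_l$ has mean at most $N4^{l-L}$. By Markov's inequality, outside an event of probability $2N^{-6}$ the operator norms satisfy $\|\Pi_0\|\le1/2$ and $\sum_{l=1}^L\|\Pi_l\|\le2N^{13/2}$. Since $\mathrm{Id}-\Pi_0=\sum_{l=1}^L\Pi_lX_l$, it follows that
\[
\|z\|_2\lesssim N^7\|g_z\|_*\qquad\text{for all }z\in\C^S .
\]
Least squares is an orthogonal projection, so $\|g_{z^T}-P_Tg\|_*\le\|y-P_Tg\|_*$. The square of the right side has mean $O(L(\|g-P_Tg\|^2+\varepsilon^2))$. Markov's inequality at level $N^{-6}$ for each $T$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Let $F(T)$ be the result of $L$ steps started at $z^T$, using batches $1,\dots,L$ in turn. The decoder sets $T_0=\emptyset$ and does the following for $i=0,\dots,N$.
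\begin{enumerate}\itemsep0pt
\item Record the candidate $z^i=F(T_i)$ and put $\widehat M=\max_{j\in\Lambda\setminus T_i}|z^i_j|$, an empty maximum being $0$. If $\widehat M=0$, leave the loop.
\item Choose $\vartheta\in[\widehat M/4,\widehat M/2]$ at distance at least $\widehat M/(16N)$ from all the numbers $|z_j^i|$. This is possible because the excluded intervals have total length at most $\widehat M/8$. Put $T_{i+1}=\{j:|z^i_j|>\vartheta\}$.
\end{enumerate}
It then scores all candidates with batch $L+1$ and selects a candidate $z^*$ of least score. Finally, it applies one step to $z^*$ with batch $L+2$ and returns the corresponding function $\widehat g$.

Let $\mathcal T$ be the family of the sets $\{j\in\Lambda:|c_j|>\vartheta\}$ with $\vartheta\ge\sigma$. This family is deterministic and nested, it contains $\emptyset$, and it has at most $N+1$ members. All of them are subsets of $S$. For fixed $T$, the vector $z^T$ depends only on batch $0$. Lemmas~\ref{lem:step} and~\ref{lem:ls} and the choice of $L$ therefore show that, outside an event of probability $(2N+4)N^{-6}$,
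\begin{equation}\label{eq:FT}
\err(F(T))\le2^{-L}\err(z^T)+2\sigma+6C_0\varepsilon\le N^{-10}\|g-P_Tg\|+C(\sigma+\varepsilon)
\end{equation}
for all $T\in\mathcal T$ simultaneously.

Assume \eqref{eq:FT} and suppose $T_i\in\mathcal T$. Put $M=\max_{j\in\Lambda\setminus T_i}|c_j|$. Since $\|g-P_{T_i}g\|\le\sigma+\sqrt NM$, we have
\[
\err(z^i)\le N^{-9}M+C_1(\sigma+\varepsilon)
\]
with a universal $C_1\ge1$. If $N^{-9}M\le C_1(\sigma+\varepsilon)$, then $\err(z^i)\le2C_1(\sigma+\varepsilon)$. Otherwise $M>N^9\sigma$ and $\|z^i-c\|_\infty\le2N^{-9}M$. As $N\ge4$, this implies
\[
M/2\le\widehat M\le3M/2,\qquad\|z^i-c\|_\infty<\widehat M/(16N),\qquad\sigma\le\vartheta<M .
\]
Hence $T_{i+1}=\{j:|c_j|>\vartheta\}$ belongs to $\mathcal T$ and strictly contains $T_i$. The second alternative can occur at most $N$ times. So some candidate has error at most $2C_1(\sigma+\varepsilon)$.

The candidates are independent of batch $L+1$. Applying \eqref{eq:score} to each of them gives $\err(z^*)\lesssim\sigma+\varepsilon$. Then \eqref{eq:contract} for the last step gives \eqref{eq:error}. The total failure probability is at most $(3N+6)N^{-6}\le N^{-3}$.
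\end{proof}

\section{Test functions for spherical harmonic systems}

We start from two known growth estimates. Casarino, Ciatti and Martini \cite[Section 3]{CCM} prove bounds in the regimes $|k|\ge\nu_j/2$ and $|k|\le\nu_j/2$, each of which implies
\begin{equation}\label{eq:CCM}
|Y_j(\xi)|\lesssim|x^2-a_j^2|^{-1/4}.
\end{equation}
Burq, Dyatlov, Ward and Zworski \cite[Theorem 1]{BDWZ} prove that
\begin{equation}\label{eq:BDWZ}
\big((1-x^2)|x|\big)^{1/6}\,|Y_\ell^k(\xi)|\lesssim\ell^{1/6}\qquad(\ell\ge1).
\end{equation}

\begin{proposition}\label{prop:envelope}
For all $j$ and $\xi$, $\ |Y_j(\xi)|^2\lesssim1/d_j(x)$.
\end{proposition}

\begin{proof}
If $t_j\ge\alpha_j/4$, use \eqref{eq:CCM}. Suppose $t_j<\alpha_j/4$. If $k=0$, then $\alpha_j=1/\nu_j$ and $|Y_j|^2\le\nu_j/(2\pi)$. If $k\ne0$, then $t_j\le a_j/2$ and $t_j\le b_j/4\le|k|/(2\nu_j)$. Hence $|x|\gtrsim a_j$ and $1-x^2\gtrsim b_j^2$, and \eqref{eq:BDWZ} gives $|Y_j|^2\lesssim1/\alpha_j$.
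\end{proof}

Next we write the three-term recurrence \cite{Sz} as a difference equation along a chain. Put $A_\ell=((\ell^2-k^2)/(4\ell^2-1))^{1/2}$ for $\ell>|k|$, and $A_\ell=0$ otherwise. Then $xY_\ell^k=A_{\ell+1}Y_{\ell+1}^k+A_\ell Y_{\ell-1}^k$. Label the elements of a chain by their positions $p$, and apply the recurrence twice. The result is
\begin{equation}\label{eq:rec}
x^2Y_p=\gamma_pY_p+\beta_p(Y_{p+1}-Y_p)-\beta_{p-1}(Y_p-Y_{p-1}),
\end{equation}
where $\beta_p=A_{\ell+1}A_{\ell+2}$, $\beta_{-1}=0$ and $\gamma_p=A_\ell^2+A_{\ell+1}^2+\beta_p+\beta_{p-1}$. The coefficients satisfy
\begin{equation}\label{eq:coef}
\beta_p\asymp a_p^2,\qquad|\beta_p-\beta_{p-1}|\lesssim\alpha_p^2,\qquad|\gamma_p-a_p^2|\lesssim\alpha_p^2 .
\end{equation}
The first relation is immediate from the formula for $A_\ell$. For the others, since a geometric mean lies between its two arguments, it suffices to show that $|4A_{\ell+i}^2-a_p^2|\lesssim\alpha_p^2$ for $-1\le i\le2$. If $\ell+i>|k|$, Lemma~\ref{lem:scales}(a) gives
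\[
|4A_{\ell+i}^2-a_p^2|=\Big|\frac{k^2-1/4}{(\ell+i)^2-1/4}-\frac{k^2}{\nu_p^2}\Big|\lesssim\frac{b_p^2}{\nu_p}+\frac1{\nu_p^2}\lesssim\alpha_p^2 .
\]
If $\ell+i\le|k|$, then $A_{\ell+i}=0$ and $p=0$, so $a_p=R_p\alpha_p\lesssim\alpha_p$.

The next estimate shows that the difference of neighboring harmonics is smallest where the bound of Proposition~\ref{prop:envelope} is largest. Cancellation of this kind is classical for Hermite and Laguerre functions \cite{AW}.

\begin{proposition}\label{prop:diff}
In every chain, $\ |Y_{p+1}(\xi)-Y_p(\xi)|\lesssim d_p(x)^{1/2}/a_p$.
\end{proposition}

\begin{proof}
Fix $\xi$ and write $a=a_p$ and $d=d_p(x)$. If $d\ge a$, Proposition~\ref{prop:envelope} gives the bound $d^{-1/2}\le d^{1/2}/a$. Otherwise let $q=\lceil a/d\rceil\le2a/d\le2R_p$. For $p\le i\le p+q$, Lemma~\ref{lem:scales} gives $d_i\asymp d$ and $\beta_i\asymp a^2$. Put $J_i=\beta_i(Y_{i+1}-Y_i)$. By \eqref{eq:rec}, \eqref{eq:coef} and Proposition~\ref{prop:envelope},
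\[
|J_i-J_{i-1}|=|x^2-\gamma_i|\,|Y_i|\lesssim d^{3/2}\qquad(p<i\le p+q),
\]
so $|J_i-J_p|\lesssim qd^{3/2}$. Since $Y_{p+q}-Y_p=\sum_{i=p}^{p+q-1}J_i/\beta_i$, we get
\[
q\,|J_p|/a^2\lesssim d^{-1/2}+q^2d^{3/2}/a^2\lesssim d^{-1/2}.
\]
Thus $|Y_{p+1}-Y_p|\asymp|J_p|/a^2\lesssim d^{-1/2}/q\le d^{1/2}/a$.
\end{proof}

For $j\in\Lambda$ and a block $I\ni j$, let $I^+$ be the dyadic interval of length $2|I|$ containing $I$. Define
\[
B_{j,I}=\begin{cases}
Y_j-\dfrac1{|I^+|}\displaystyle\sum_{i\in I^+}Y_i&\text{if $I^+$ is a block,}\\[3mm]
Y_j&\text{otherwise.}
\end{cases}
\]
The sum may include indices outside $\Lambda$. Since $|I|\le2R_j\lesssim D$, there are $O(N\log N)$ such functions.

\begin{proposition}\label{prop:test}
Everywhere on the sphere, $\ \omega|B_{j,I}|^2\lesssim H_{j,I}$.
\end{proposition}

\begin{proof}
Let $r=|I|$. We must show that $|B_{j,I}|^2\lesssim(a_j/r+t_j)^{-1}$.

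Suppose $I^+$ is a block, so that $d_i\asymp d_j$ and $a_i\asymp a_j$ for $i\in I^+$. Where $t_j\ge a_j/r$, Proposition~\ref{prop:envelope} gives $|B_{j,I}|^2\lesssim1/t_j$. Where $t_j<a_j/r$, we have $d_j\le3a_j/r$ by \eqref{eq:blockscale}. Telescoping with Proposition~\ref{prop:diff} then gives $|B_{j,I}|\lesssim rd_j^{1/2}/a_j\lesssim(r/a_j)^{1/2}$.

Suppose $I^+$ is not a block. We claim that $R_j\lesssim r$. If $I^+$ starts at position $0$, then $R_j\lesssim p_j+1\le2r$. Otherwise the positions in $I^+$ differ by at most a factor of two. Some $i\in I^+$ has $R_i<2r$, and $R_j\asymp R_i$ by Lemma~\ref{lem:scales}(b). This proves the claim. Thus $a_j/r\lesssim\alpha_j$, and Proposition~\ref{prop:envelope} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W$ consist of all nonnegative $w$ that satisfy \eqref{A1} and
\begin{align}
\sum_{(j,I):\,I^+\subset J}w_{j,I}&\le\delta|J| &&\text{for every block $J$ meeting $\Lambda$,}\label{W2}\\
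\sum_{j,I}w_{j,I}H_{j,I}(x)&\le\delta n &&\text{for }x\in\{0,1/N,2/N,\dots,1\}.\label{W3}
\end{align}
This polytope has $O(N\log N)$ variables and constraints. We check the hypotheses of Theorem~\ref{thm:abstract}.

Property \eqref{A2} is the dyadic Carleson embedding, whose proof is short. Put $h_i=\langle h,Y_i\rangle$ for all indices $i$, and let $h^*_i$ be the supremum of the averages of $|h_{i'}|$ over dyadic intervals containing $i$. The quantity $\langle h,Y_j-B_{j,I}\rangle$ is the average of the $h_i$ over $I^+$ if $I^+$ is a block, and is zero otherwise. Fix $t>0$. Among the blocks on which this average exceeds $t$ in modulus, the maximal ones are disjoint and lie in $\{h^*>t\}$. By \eqref{W2}, the pairs with $|\langle h,Y_j-B_{j,I}\rangle|>t$ therefore have total weight at most $\delta\,|\{h^*>t\}|$. Integrate against $2t\,dt$ and use Doob's inequality $\sum_i(h_i^*)^2\le4\sum_i|h_i|^2$ to obtain \eqref{A2}.

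For \eqref{A3}, the bound by $N$ follows from Propositions~\ref{prop:test} and~\ref{prop:Gamma}(iii). For the bound by $\delta n$, we may assume $x\ge0$ because $H_{j,I}$ is even. Let $x'$ be the grid point with $0\le x-x'<1/N$. Then $\omega(x)\le2\omega(x')$ and $t_j(x')\le t_j(x)+\sqrt{2/N}$. Moreover $N^{-1/2}\le1/\nu_j\lesssim\alpha_j\le2a_j/|I|$. Hence $H_{j,I}(x)\lesssim H_{j,I}(x')$, and Proposition~\ref{prop:test} and \eqref{W3} give the bound.

It remains to show that $S$ is admissible. Put $w^S_{j,I}=1$ if $j\in S$ and $I=I_j$, and $w^S_{j,I}=0$ otherwise. Since $\Gamma_\delta(S)\gtrsim1$, condition \eqref{eq:m} with $C$ large gives $n\ge1$ and $\Gamma_\delta(S)\le\delta n$, which implies \eqref{W3}. For \eqref{W2}, consider the intervals $I_j^+$ contained in a block $J$. Each is a block that contains $j$ and is longer than $I_j$, so $|S\cap I_j^+|\le\delta|I_j^+|$. The maximal ones among them are disjoint and contain every $j$ counted in \eqref{W2}. Hence \eqref{W2} holds, and Theorem~\ref{thm:abstract} completes the proof.
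\end{proof}

\section{The lower bound}

We construct a space of functions that have a fixed share of their energy on $S$ and are concentrated in a zone receiving too few samples. Comparing the dimension of such a space with the number of sampling points goes back to Landau \cite{Landau}. The link between local density and concentration is familiar from the large sieve \cite{DL}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants in this proof may depend on $\delta$ and $A$. Choose $0<\tau<\delta/4$ such that
\begin{equation}\label{eq:tau}
A\big(\sqrt{1-\delta+2\tau}+\tau\big)<1-4\tau .
\end{equation}

\emph{Step 1: choice of a scale.}
Let $x_0=\cos\phi_0\ge0$ attain the maximum in \eqref{eq:Gamma}. The numbers $a_j/r_j+t_j(x_0)$ lie between a constant multiple of $N^{-1/2}$ and $2$. Hence there are $d>0$ and a nonempty $S'\subset S$ with
\begin{equation}\label{eq:pigeon}
a_j/r_j+t_j(x_0)\le d\quad(j\in S'),\qquad\Gamma_\delta(S)\lesssim\frac{\omega(x_0)|S'|}{d}\log N .
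\end{equation}
For $j\in S'$ we have $|a_j-x_0|\le t_j(x_0)\le d$. Let $r$ be the largest power of two not exceeding $\max\{1,x_0/(2d)\}$, so that $r\asymp(x_0+d)/d$. Then $r\le r_j$ for $j\in S'$, because $x_0\ge2d$ implies $r_j\ge a_j/d\ge x_0/(2d)$.

By maximality, any two of the blocks $I_j$ are equal or disjoint. So $E=\bigcup_{j\in S'}I_j$ contains $S'$ and satisfies $|S\cap E|>\delta|E|$. By Lemma~\ref{lem:scales} and \eqref{eq:blockscale}, every index $i$ in $E$ or adjacent to $E$ satisfies
\begin{equation}\label{eq:onE}
\alpha_i\lesssim d,\qquad|a_i^2-x_0^2|\lesssim d^2,\qquad a_i/r\lesssim d .
\end{equation}
Cut $E$ into dyadic intervals of length $r$, and keep those $J$ with $|S\cap J|\ge(\delta-\tau)r$. At least a fraction $\tau$ of the intervals are kept. Their number $n_0$ therefore satisfies $n_0\ge\tau|S'|/r$.

\emph{Step 2: a concentrated subspace.}
Fix a smooth $\chi:\R\to[0,1]$ that is supported in $[0,1]$ and equals $1$ on $[\tau/4,1-\tau/4]$. For a kept interval $J$ starting at position $p_0$, put
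\[
f_J=\sum_{p\in J}u_pY_p,\qquad u_p=\chi\Big(\frac{p-p_0+1/2}{r}\Big).
\]
At most $\tau r$ positions in $J$ have $u_p\ne1$. Thus $\|f_J\|^2\le r$ and $\|P_Sf_J\|^2\ge(\delta-2\tau)r$. The $f_J$ have disjoint coefficient supports. Their span $U$ has dimension $n_0$, and
\begin{equation}\label{eq:share}
\|f-P_Sf\|\le\sqrt{1-\delta+2\tau}\,\|f\|\qquad(f\in U).
\end{equation}
The tridiagonal matrix in \eqref{eq:rec} is symmetric, so the coefficient of $Y_p$ in $(x^2-x_0^2)f_J$ is
\[
(\gamma_p-x_0^2)u_p+\beta_p(u_{p+1}-2u_p+u_{p-1})+(\beta_p-\beta_{p-1})(u_p-u_{p-1}).
\]
It vanishes unless $p$ is in $J$ or adjacent to $J$. The second difference of $u$ is $O(r^{-2})$, so the coefficient is $O(d^2)$ by \eqref{eq:coef} and \eqref{eq:onE}. Each index arises from at most three intervals $J$, and $\|f_J\|^2\asymp r$. Hence $\|(x^2-x_0^2)f\|\lesssim d^2\|f\|$ for all $f\in U$. For a sufficiently large constant $K$, the zone $Z=\{\xi:|x^2-x_0^2|\le Kd^2\}$ therefore satisfies
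\begin{equation}\label{eq:conc}
\|f-\one_Zf\|\le\tau\|f\|\qquad(f\in U).
\end{equation}

\emph{Step 3: the measure of the zone.}
We claim that
\begin{equation}\label{eq:zone}
\omega(x_0)\,\mu(Z)\lesssim(d/r)\log N .
\end{equation}
For $\phi\in[0,\pi/2]$ we have $|x^2-x_0^2|=|\sin(\phi-\phi_0)|\sin(\phi+\phi_0)$. The last factor is at least $|\sin(\phi-\phi_0)|$ and at least $x_0\sin\phi_0$. So the measure $|Z|$ of $Z$ with respect to $d\phi\,d\theta$ satisfies
\[
|Z|\lesssim d,\qquad|Z|\sin\phi_0\lesssim\min\{d,d^2/x_0\}\asymp d/r .
\]
If $x_0^2\ge2Kd^2$, then $|x|\ge x_0/\sqrt2$ and $\varrho(x)\lesssim\varrho(x_0)$ on $Z$, and \eqref{eq:zone} follows. Otherwise $x_0\lesssim d$ and $r\asymp1$. For $j\in S'$ we then have $N^{-1/4}\lesssim a_j\lesssim d$, so $\varrho(x_0)\gtrsim1+\lambda/d$. Since $\mu(Z)\lesssim d+\lambda\log N$, we again obtain \eqref{eq:zone}.

By \eqref{eq:pigeon}, \eqref{eq:zone} and the assumption on $m$, we have $m\mu(Z)\lesssim c_0|S'|/r$. Choose $c_0$ so small that $m\mu(Z)\le\tau n_0$.

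\emph{Step 4: two functions with the same samples.}
Draw $f$ uniformly from the unit sphere of $U$, independently of the sampling points and of the decoder's randomness, and put $g=\one_Zf$. By \eqref{eq:share} and \eqref{eq:conc},
\begin{equation}\label{eq:best}
\|g-P_Sg\|\le\|g-P_Sf\|\le\sqrt{1-\delta+2\tau}+\tau .
\end{equation}
Let $U_0\subset U$ be the subspace of functions vanishing at all sampling points in $Z$. Write $f=f_0+f_1$ with $f_0\in U_0$ and $f_1\perp U_0$. The expected codimension of $U_0$ is at most $m\mu(Z)$, so $\E\|f_1\|^2\le\tau$. With probability at least $2/3$ we thus have $\|f_1\|^2\le3\tau$, and on this event
\[
\|\one_Zf_0\|\ge(1-\tau)\sqrt{1-3\tau}\ge1-4\tau .
\]
Given the points, the reflection $f_0+f_1\mapsto-f_0+f_1$ preserves the distribution of $f$, this event, and all the observed values. On the event it moves $g$ by at least $2(1-4\tau)$, so the decoder has error at least $1-4\tau$ for one of the two functions. Hence $\|g-\widehat g\|\ge1-4\tau$ with probability at least $1/3$. By Fubini's theorem the same is true for some fixed $f$. Together with \eqref{eq:tau} and \eqref{eq:best}, this proves the theorem.
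\end{proof}

\end{document}
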